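# Large linear autoencoders at all times: dimension-free convergence to PCA and the joint limit

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional limits of learning dynamics are usually proved on bounded time intervals, so they do not say where a large network ends up. We remove this restriction for weight-tied linear autoencoders with a bottleneck. We work in the balanced regime, where input dimension, latent dimension and sample size are proportional and no explicit solution is known.

For a data covariance of bounded condition number, gradient flow from Gaussian initialization of any fixed scale reaches the PCA optimum at the rate $t^{-1}\log^3t$. This rate depends neither on the dimension nor on an eigengap, and it is optimal up to the logarithm. To treat singular covariances, we prove a general theorem: noiseless gradient flow whose Hessian has bounded variation in a moving frame escapes saddles of extensive index in dimension-free time.

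For Gaussian data, it follows that the limiting loss curves are valid uniformly on $[0,\infty)$ whenever there are more samples than dimensions. With fewer samples than dimensions, this holds below an explicit initialization threshold. Above the threshold the terminal state is a PCA solution of possibly lower rank, and the two limits commute up to an explicit defect.

## 1 Introduction

Large-size limits make gradient flow tractable, but the estimates that justify them typically lose a factor $e^{Ct}$. In a nonconvex problem this loss can be real. At fixed dimension, randomly initialized gradient methods avoid strict saddles (Lee et al., 2016), yet they can remain near them for a time exponential in the dimension (Du et al., 2017). A limiting trajectory might thus stall on a plateau that every finite network eventually leaves. This raises a basic question: *Does a large network reach its final state in a time independent of its size, and is this the state predicted by the large-size limit?*

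Golikov, Gusev and Yarotsky (2026), henceforth GGY, classify the scalings of the weight-tied linear autoencoder and solve four extreme regimes on compact time intervals. They pose the joint large-dimension/large-time regime as an open problem. We address it at the balanced center of their phase diagram. There the flow has no known closed form, the loss has exponentially many saddle manifolds, and the eigengap at the optimum vanishes as the dimension grows.

**Our contributions.**

1. We prove a global, dimension-free and gap-free convergence rate, optimal up to logarithms, for covariances of bounded condition number. At small initialization it also covers singular covariances (Section 3).
2. We prove a general theorem on dimension-free escape from saddles, in which the only randomness is that of the initialization (Section 4).
3. We identify the terminal state at every initialization scale and bound the error of the large-size limit over the whole time axis. We also show that null-space trapping, found by GGY for a narrow latent layer, occurs in the balanced regime (Section 5).

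## 2 Problem statement

Let $X\in\mathbb R^{p\times m}$ be the training set, $S=XX^\top/m$, and $U\in\mathbb R^{n\times p}$ the weight matrix. Put
$$A=U^\top U,\qquad G=UU^\top,\qquad H=USU^\top .$$
The train loss and the isotropic population loss are
$$\widehat L=\frac1{2p}\operatorname{Tr}S(I-A)^2,\qquad L=\frac1{2p}\operatorname{Tr}(I-A)^2 .$$
With learning rate $p$, training is the gradient flow of $f=p\widehat L$:
$$\dot U=(2I-G)US-HU,\qquad U_{ai}(0)\overset{\rm iid}\sim\mathcal N(0,\rho/n).\tag{1}$$

Eigenvalues $\lambda_i(\cdot)$ and singular values $s_i(\cdot)$ are listed in decreasing order. We abbreviate $\lambda_i=\lambda_i(S)$ and $g_i=\lambda_i(G)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The positive and negative parts of a symmetric matrix $M$ are $M_\pm\succeq0$. The loss of rank-$k$ PCA is
$$\widehat L^*_k=\frac1{2p}\sum_{i>k}\lambda_i ,$$
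and $\widehat L_n^*$ is the global minimum.

We fix $\beta\in(0,1)$ and $\rho>0$ and assume throughout that
$$1+\beta\le p/n\le1/\beta,\qquad\lambda_1\le1/\beta .\tag{2}$$
Unless stated otherwise, $S$ is deterministic and the positive constants $c,C$ depend only on $\beta$ and $\rho$. By *Gaussian data* we mean that $X$ has i.i.d. standard Gaussian entries independent of $U(0)$, with $p/m\to\phi\in(0,\infty)$ and $p/n\to\psi\in(1,\infty)$.

## 3 A dimension-free rate of convergence to PCA (C)

We measure the concentration of the spectrum by
$$\omega(w)=\sup_{\mu\ge\beta}\frac1p\,\#\{i:|\lambda_i-\mu|\le w\}\le1 .$$

**Theorem 3.1 (Convergence rate).** *There is $\rho_0=\rho_0(\beta)>0$ with the following property. Assume either*

- *(i) $\lambda_p\ge\beta$, with $\rho$ arbitrary; or*
- *(ii) $\lambda_{\lceil(1+\beta)n\rceil}\ge\beta$ and $\rho\le\rho_0$.*

*Then, with probability at least $1-C/p$, the following hold simultaneously for all $t\ge2$.*

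*(a) With $\delta_t=Ct^{-1}\log^3t$,*
$$\widehat L(t)-\widehat L^*_n\le\delta_t\,\omega(\delta_t)+Ct^{-2}.$$

*(b) If the gap $\gamma=\lambda_n-\lambda_{n+1}$ satisfies $\gamma t\ge C\log^3(pt)$, then $\widehat L(t)-\widehat L^*_n\le Ce^{-c\gamma t}$.*

*(c) $0\le L(t)-\frac{p-n}{2p}\le Ce^{-ct}$.*

In particular, the excess train loss is always $O(t^{-1}\log^3t)$. No bound uniform in $S$ can be better than $c/t$ (Remark C.5).

**Gaussian data.** Case (i) covers $\phi<1$. Case (ii) covers every $\psi>\max(1,\phi)$ at small $\rho$, including the critical ratio $\phi=1$. Let $d_p\to0$ be the Kolmogorov distance from the spectrum of $S$ to the Marchenko–Pastur (MP) law. Then $\omega(w)\le Cw+2d_p$, so
$$\widehat L(t)-\widehat L_n^*\le C\,\frac{\log^6t}{t^2}+Cd_p\,\frac{\log^3t}{t}\qquad\text{for all }t\ge2 .$$

**Proof sketch.** The rows of $U$ become orthonormal exponentially fast, and afterwards the instability rates can essentially only decrease. An instability present at time $t$ has therefore acted for most of $[0,t]$, and it makes $A(t)$ exponentially sensitive to $U(0)$. On the other hand, $A(t)$ can be computed to exponential accuracy by only $O(\log^2t)$ successive linear solves. By Bézout's theorem, such a map is very sensitive only with small probability. Hence almost all instability rates are $O(t^{-1}\log^3t)$. ∎

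## 4 Dimension-free escape from saddles (D)

If $S$ is singular and $\rho$ is not small, the rows of $U$ need not become orthonormal. We then use a different argument, which is not specific to autoencoders.

**General framework.** Fix $\Lambda\ge1$. Let $\mathbb W\subset\mathbb R^{p\times p}$ be a linear subspace of dimension $D\ge p^2/\Lambda$, with the Frobenius inner product. Several weight matrices can be stored as blocks of one $x\in\mathbb W$. Let $f\in C^2(\mathbb W)$ have a $D\times D$ Hessian satisfying
$$\|\nabla^2f(x)\|\le\Lambda,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le\Lambda\|x-x'\|\qquad\text{for }\|x\|,\|x'\|\le\Lambda.\tag{3}$$

Call a trajectory of $\dot x=-\nabla f(x)$ *tame* if $\|x(t)\|\le\Lambda$ for all $t$, $\int_0^\infty\|\dot x\|_F^2\,dt\le\Lambda p$, and
$$\nabla^2f(x(t))=\mathcal O(t)\big(\mathcal B(t)+\mathcal W(t)\big)\mathcal O(t)^\top .$$
Here $\mathcal O$ is an orthogonal $C^1$ path, $\mathcal B$ is a symmetric $C^1$ path, and we require
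$$\|\dot{\mathcal B}\|,\ \|\mathcal W\|,\ \|\dot{\mathcal O}\|\le\Lambda,\qquad\int_0^\infty\big(\|\dot{\mathcal B}\|_1+\|\mathcal W\|_F^2+\|\dot{\mathcal O}\|_F^2\big)\,dt\le\Lambda D.\tag{4}$$
In words, the Hessian has bounded variation in a moving frame, up to a square-integrable error.

**Theorem 4.1 (Escape from extensive saddles).** *For every $\varepsilon>0$ there are $T_*$ and $p_0$, depending only on $\varepsilon$ and $\Lambda$, with the following property. Let $p\ge p_0$, and let $x(0)$ have a density bounded by $(\Lambda\sqrt p)^D$. Outside an event of probability $e^{-D}$, if the trajectory is tame, then for some $s\in[1/\varepsilon,T_*]$*
$$\frac1s\int_s^{2s}\frac1D\operatorname{Tr}\big(\nabla^2f(x(t))\big)_-\,dt\le\varepsilon .$$

On the same interval, the average of $\|\nabla f\|_F^2/p$ is at most $\Lambda\varepsilon$. The flow thus reaches approximate second-order stationarity in a time that does not depend on $p$.

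Condition (3) holds for any fixed linear combination of traces of products of weight matrices and bounded data matrices. This includes linear networks of every depth. For such losses, any bounded trajectory of Frobenius length $O(\sqrt p)$ is tame with $\mathcal O=I$, by (11) below.

**Proof sketch.** There is a long time window in which little energy is dissipated and the Hessian varies little. On this window the trajectories fall into few tubes. If a fraction $\varepsilon$ of directions is unstable, then $(1-\varepsilon/2)D$ linear measurements locate a trajectory within its tube to exponential accuracy. Such trajectories occupy too little volume to be hit by a random initialization. ∎

## 5 The joint limit in the balanced regime (E)

We show that autoencoder trajectories are tame when the spectrum of $S$ has a gap above zero. This identifies the terminal state.

**Theorem 5.1 (Truncated PCA at every scale).** *Let $\operatorname{spec}S\subset\{0\}\cup[\beta,1/\beta]$, with $\rho$ arbitrary. For $\varepsilon,\delta\in(0,\frac12)$ there are $T,p_0$, depending only on $\varepsilon,\delta,\beta,\rho$, such that for $p\ge p_0$, with probability at least $1-Ce^{-cp}$, some $t\in[1/\varepsilon,T]$ satisfies*
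$$\widehat L(t)\le\widehat L^*_{k(t)}+\varepsilon,\qquad k(t)=\#\{i:g_i(t)<2-\delta\}.$$

For Gaussian data, let $\ell(x)=\lim\widehat L^*_{\lfloor xp\rfloor}=\frac12\int_x^1\lambda(u)\,du$, where $\lambda(u)$ is the decreasing quantile function of the MP law.

At fixed $t$, the losses converge in probability to deterministic values $\widehat{\mathcal L}(t)$ and $\mathcal L(t)$. Likewise $\frac1p\sum_{i\le n}\delta_{g_i(t)}$ converges to a measure $\mathfrak g_t$ of mass $1/\psi$, and $\mathfrak g_t$ has a weak limit $\mathfrak g_\infty$ as $t\to\infty$ (Appendix E.3). Define
$$\theta=\mathfrak g_\infty([0,2)),\qquad\alpha=\mathfrak g_\infty(\{2\}).$$

**Theorem 5.2 (Joint limit).** *Consider Gaussian data with $\phi\ne1$ and any $\rho>0$.*

1. ***Terminal state.*** *$\widehat{\mathcal L}(\infty)=\ell(\theta)$. If $\psi>\phi$, the whole mass $\theta$ is located at $1$.*
2. ***Error over all times.*** *We have*
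$$\sup_{t\ge0}|\widehat L(t)-\widehat{\mathcal L}(t)|\le\ell(\theta)-\ell(\theta+\alpha)+o_{\mathbb P}(1).$$
*If $\psi>\phi$, then also $\sup_{t\ge0}|L(t)-\mathcal L(t)|\le\alpha/2+o_{\mathbb P}(1)$.*
3. ***Full PCA.*** *Suppose that $\phi<1$, or that $\phi>1$ and*
$$\rho\Big(1+\sqrt{\psi(1-1/\phi)}\Big)^2<2.\tag{5}$$
*Then $\theta=1/\psi$ and $\alpha=0$. The suprema in part 2 tend to zero, so the large-dimension and large-time limits commute.*
4. ***Trapping.*** *If $1/\psi+1/\phi<1$, then $\theta+\alpha\le C(\phi,\psi)/\log\rho$ for all large $\rho$.*

At $\phi=1$ and small $\rho$, uniform convergence of both losses follows from Theorem 3.1. Table 1 collects the results.

**Table 1.** The balanced regime with $\psi>\max(1,\phi)$.

| Region | Terminal state | Limiting excess train loss | Limit uniform in time |
|---|---|---|---|
| $\phi<1$, any $\rho$ | full PCA | $O(t^{-2}\log^6t)$ | yes |
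| $\phi\ge1$, small $\rho$ | full PCA | $O(t^{-2}\log^6t)$ | yes |
| $\phi>1$, (5) holds | full PCA | tends to $0$ | yes |
| $\phi>1$, (5) fails | PCA of rank $\theta p$ | tends to $\ell(\theta)-\ell(1/\psi)$ | up to $O(\alpha)$ |

## 6 Discussion, limitations, and future work

**Saddles and time scales.** In the setting of Theorem 3.1, the exponentially many saddles cost only logarithmic factors. The population loss relaxes exponentially. The train loss obeys an algebraic bound until roughly the inverse eigengap, and an exponential one afterwards.

**The only obstruction to commutation.** GGY show that null-space critical points with $\lambda_{\min}(G)=2$ are degenerate saddles. They also observe finite networks leaving the narrow-latent limit near these points. By Theorem 5.2, for $\phi\neq1$ nothing else can separate the two orders of limits of the train loss in the balanced regime.

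**Limitations and open problems.** When $\phi>1$ and (5) fails, we neither compute $\theta$ nor prove that $\alpha=0$. At $\phi=1$ we treat only small $\rho$. We have no matching lower bound for the exponent $2$ with Gaussian data. The time $T_*$ in Theorem 4.1 is dimension-free but very large. Verifying tameness for untied and deep networks is a natural next step.

## A Related works

### A.1 Linear autoencoders and principal subspace flows

**Prior work.** The link between linear autoencoders and PCA is classical (Baldi and Hornik, 1989). Flow (1) is the LMSER rule of Xu (1993). Its loss is also the orbital minimization functional of electronic structure theory (Mauri et al., 1993), whose landscape is studied by Lu and Thicke (2017).

Oja's flow is a related Riccati equation with an explicit solution (Yan et al., 1994). Explicit Riccati solutions also underlie extensive-rank long-time results of Bodin and Macris (2023) and Martin et al. (2026). For untied linear networks, there are almost-sure convergence results without rates (Bah et al., 2019). There are also rates at small initialization (Ye and Du, 2021) and without a bottleneck (Zhang and Peyré, 2026). The Gram equation, its a priori bound and the role of the value $2$ appear in GGY.

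**Our contribution.** To our knowledge, Theorem 3.1 is the first global dimension-free rate for (1) from random initialization with anisotropic $S$ and an extensive bottleneck. Bounding volume growth by algebraic degree is an idea of Gromov (2003) and Yomdin (1987). We apply it to an approximation of the flow that has polylogarithmic depth.

### A.2 Saddle escape and long-time limits

**Prior work.** General fast-escape theorems use injected noise (Jin et al., 2017). The closest result is that of Sellke (2023), who proves dimension-free escape from extensive saddles for low-temperature Langevin dynamics. He notes that his argument does not reach gradient flow. Mean-field descriptions of nonconvex gradient descent have been extended to long times at large sample ratios (Han, 2025) and under local strong convexity (Bosch, 2026).

**Our contribution.** Theorem 4.1 assumes tameness and needs neither noise nor local convexity. Its proof compares expansion with entropy, as in escape-rate theory (Young, 1990). We also use logarithmic convexity estimates in the style of Agmon and Nirenberg (1967), and the dual Sudakov argument (Ledoux and Talagrand, 1991).

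## B Common notation and preliminary results

For $k\ge n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, with probability at least $1-Ce^{-cp}$, we have $c\rho I\preceq G(0)\preceq C\rho I$, with constants depending only on $\beta$. For the autoencoder we always work on this event.

**Gram dynamics.** Write $\{X,Y\}=XY+YX$. Equation (1) gives
$$\dot A=\mathcal F(A):=SA+AS-2ASA+\{A-A^2,S\},\tag{6}$$
$$\dot G=2\{H,I-G\},\qquad\dot H=\{2I-G,US^2U^\top\}-2H^2 .\tag{7}$$
For almost every $t$, in a suitable orthonormal eigenbasis $(v_i)$ of $G$,
$$\dot g_i=4(1-g_i)\,v_i^\top Hv_i .\tag{8}$$
So each $g_i$ moves monotonically toward $1$ without crossing it. In particular $cI\preceq G(t)\preceq CI$ for all $t$, and $L$ is nonincreasing. Also
$$\dot H=2US(I-A)SU^\top+\{I-G,US^2U^\top\}\succeq-C\|I-G\|\,I.\tag{9}$$

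**A moving frame.** Let $P$ be the orthogonal projection onto the row space of $U$. Let $V=(Q,N)\in O(p)$ solve $\dot V=[\dot P,P]V$, with the $n$ columns of $Q$ spanning that space. Then $Q^\top\dot Q=0$ and $N^\top\dot N=0$. Define
$$S_\parallel=Q^\top SQ,\qquad S_\perp=N^\top SN,\qquad B=Q^\top SN,\qquad R=I-Q^\top AQ .$$
We have $U=O(I-R)^{1/2}Q^\top$ with $O\in O(n)$, and
$$2f=\operatorname{Tr}S_\perp+\operatorname{Tr}R^2S_\parallel .$$
Differentiating $UN=0$ gives $\dot N=-Q(I+R)B$, and hence $\dot Q=NB^\top(I+R)$. Consequently,
$$\dot S_\parallel=\{BB^\top,I+R\},\qquad\dot S_\perp=-2B^\top(I+R)B,\qquad\dot R=-\{I-R,\{R,S_\parallel\}\}.\tag{10}$$

**Hessians of trace polynomials.** The Hessian of a trace of products is a sum of maps $\xi\mapsto a\xi b$ and $\xi\mapsto a\xi^\top b$. The singular values of such a map are $s_i(a)s_j(b)$. If one bounded factor changes by $\Delta$, the change $\Delta'$ of the Hessian therefore satisfies
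$$\|\Delta'\|\le C\|\Delta\|,\qquad\|\Delta'\|_F\le C\sqrt p\,\|\Delta\|_F,\qquad\|\Delta'\|_1\le Cp\|\Delta\|_1.\tag{11}$$

**Lemma B.1 (Polynomial time step).** *Consider $\dot Y=\mathcal F(Y)$ in a complex Banach algebra in which $\|S\|\le1/\beta$. For $b\geq1$ there are $h_0\in(0,1]$ and $a\ge2$, depending only on $b$ and $\beta$, with the following property. For $h\le h_0$ and $d\ge1$, there is a real noncommutative polynomial $\Phi$ in $Y$ and $S$, of degree at most $d+1$ in $Y$ and depending only on $h$ and $d$. On the ball $\|Y\|\le b$, it is within $a2^{-d}$ of the time-$h$ map, and $\|\Phi'\|,\|\Phi''\|\le a$.*

*Proof.* For small $h_0$, Picard iteration shows that the solution is holomorphic and bounded by $b+2$ for initial values of norm at most $b+1$ and complex times $|\tau|\le2h_0$. Let $\Phi$ be its Taylor polynomial of order $d$ in $\tau$, evaluated at $\tau=h$. Cauchy's estimates in $\tau$ and in $Y$ give the bounds. ∎

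## C Proof of the convergence rate (Theorem 3.1)

**Proof plan.** Let $J_t=\partial A(t)/\partial U(0)$, viewed as a linear map between Frobenius spaces. We first show that $G\to I$ exponentially. We then bound the singular values of $J_t$ from above by a degree argument, and from below by the instability rates. Finally we convert the resulting bound on these rates into a bound on the loss. Throughout, $t_0$ is a large constant.

### C.1 Orthonormalization

**Lemma C.1.** *Under (i) or (ii), there is an event $\mathcal G$ of probability at least $1-Ce^{-cp}$ on which $\|G(t)-I\|\le Ce^{-ct}$ for all $t$.*

*Proof.* Under (i), $H\succeq\beta G\succeq cI$, and (8) applies.

Assume (ii). In this proof, intermediate constants depend only on $\beta$. For small $\rho$ we have $G\preceq I$. Let $\Pi$ be the spectral projection of $S$ for $[0,\beta/2]$. Put $g=g_n$, $\varkappa=\|U\Pi\|^2$ and $z=\varkappa/g$. Then
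$$H\succeq\tfrac\beta2(G-U\Pi U^\top)\succeq\tfrac\beta2\,g(1-z)I .$$

By (8), $\|U(t)\|\le C\sqrt\rho\,e^{2t/\beta}$. The nonlinear part of (1) is cubic, so Duhamel's formula gives
$$\|U(t)-U(0)e^{2tS}\|\le C\rho^{3/2}e^{6t/\beta}.$$
At $t_1=\frac\beta{12}\log\frac1\rho$, the right side is $C\rho$. With probability at least $1-Ce^{-cp}$, the restriction of $U(0)$ to the top $\lceil(1+\beta)n\rceil$ eigenvectors of $S$ has least singular value at least $c\sqrt\rho$. Then
$$g(t_1)\ge c\rho e^{4\beta t_1},\qquad\varkappa(t_1)\le C\rho e^{2\beta t_1},\qquad z(t_1)\le C\rho^{\beta^2/6}.$$

From (8), and from (1) multiplied by $\Pi$, we get almost everywhere
$$\dot g\ge2\beta g(1-g)(1-z),\qquad\dot\varkappa\le\beta\big(2-g-g(1-z)\big)\varkappa .$$
Hence $\dot z\le2\beta z^2$. So $z\le\frac12$ for a further time $c\rho^{-\beta^2/6}$, during which $\dot g\ge\beta g(1-g)$.

Fix $\eta\le\frac12$. For small $\rho$, this time suffices to reach $g\ge1-\eta$, and at that moment $H\succeq\frac\beta8I$. As long as $H\succeq\frac\beta{16}I$, the norm $\|I-G\|$ decays at rate $\beta/4$. By (9), $H$ then decreases by at most $C\eta I$ in total. For small $\eta$, the bound $H\succeq\frac\beta{16}I$ therefore persists forever. ∎

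This proves part (c).

### C.2 An upper bound on sensitivity

A *chain* of depth $q$, width $W$ and degree $d$ starts from $z_0\in\mathbb R^{W_0}$, where $W_0\le W$. It defines $z_1,\dots,z_q\in\mathbb R^W$ by square linear systems
$$M_i(z_{i-1})\,z_i=b_i(z_{i-1}),$$
whose coefficients are real polynomials of degree at most $d$. Its output $\mathcal R(z_0)$ is a subset of the coordinates of $z_q$. The chain is defined wherever all the $M_i$ are invertible.

**Lemma C.2 (Chains are rarely sensitive).** *If $z_0\sim\mathcal N(0,\sigma^2I)$, then for $1\le k\le W_0$ and $\varrho>0$,*
$$\mathbb E\big[s_k(\mathcal R'(z_0))^k\,;\ |\mathcal R(z_0)|\le\varrho\big]\le\bigg[\Big(\frac{eWd}k\Big)^{q+2}\frac{\sqrt e\,\varrho}{\sigma\sqrt k}\bigg]^k .$$

*Proof.* By Cauchy–Binet, $s_k^k$ is at most the sum of the absolute values of the $k\times k$ minors of $\mathcal R'$. There are at most $\binom Wk^2$ minors. Fix one, and freeze the input coordinates that it does not involve. We obtain a map from an open subset of $\mathbb R^k$ to $\mathbb R^k$.

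A regular preimage of a point gives a nonsingular solution of a square polynomial system. The variables fall into groups of sizes $k,W,\dots,W$. The equations are the $qW$ chain equations and $k$ affine equations in $z_q$.

We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). It says that if group $i$ has size $k_i$, and equation $j$ has degree at most $d_{ji}$ in it, then the number of isolated solutions is at most the coefficient of $\prod_ix_i^{k_i}$ in $\prod_j\sum_id_{ji}x_i$. Here that coefficient is
$$[x_0^kx_1^W\cdots x_q^W]\ \ x_q^k\prod_{i=1}^q(dx_{i-1}+x_i)^W=\bigg(\binom Wkd^k\bigg)^q .$$

By the area formula, the integral of the absolute value of the minor over $\{|\mathcal R|\le\varrho\}$ is at most this number times the volume of the $k$-ball of radius $\varrho$. That volume is at most $(2\pi e/k)^{k/2}\varrho^k$. The Gaussian density is at most $(2\pi\sigma^2)^{-k/2}$, and $\binom Wk\le(eW/k)^k$. ∎

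**Lemma C.3 (The flow is close to a short chain).** *For $t\ge t_0$ there is a deterministic chain of depth at most $C\log^2t$, width at most $Ctp^2$ and degree at most $Ct$ with the following property. On $\mathcal G$ it is defined at $U(0)$, and*
$$\|\mathcal R(U(0))-A(t)\|\le1,\qquad\|\mathcal R'(U(0))-J_t\|\le1 .$$

*Proof.* **Step 1: treat values and derivatives together.** Consider pairs of complex matrices with product and norm
$$(X,Y)(X',Y')=(XX',XY'+YX'),\qquad\|(X,Y)\|=\|X\|+\kappa\|Y\|_F,\qquad\kappa=e^{-Kt}.$$
They form a Banach algebra, and we identify $S$ with $(S,0)$.

Fix $\xi$ with $\|\xi\|_F=1$. The pair $\mathsf A(\tau)=(A(\tau),J_\tau\xi)$ solves (6) in this algebra. By Gronwall's inequality, $\|J_\tau\|\le Ce^{C\tau}$. For a large constant $K\ge c$, Lemma C.1 therefore gives
$$\|\mathsf A(\tau)\|\le C,\qquad\|\mathsf A(\tau)-\mathsf A(\tau)^2\|\le Ce^{-c\tau}\qquad(0\le\tau\le t).\tag{12}$$
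Running a chain on pairs computes its value and its directional derivative. It is thus enough to approximate $\mathsf A(t)$ within $\kappa$.

**Step 2: discretize.** Apply Lemma B.1 with $b=C+2$, where $C$ is the constant in (12). Take $h\in[h_0/2,h_0]$ dividing $t$, and $d=\lceil K't\rceil$. We compute approximations $Y_j$ of $\mathsf A(jh)$. The first layer computes $Y_0=\mathsf A(0)$.

A *block* advances from $j$ to $j+M$, returning $Y_{j+M}$ within $2^{-d}$ of $\Phi^M(Y_j)$. By induction, the error at index $j$ is at most $Cja^j2^{-d}$. For large $K'$, all $Y_j$ and all iterates $Z_i=\Phi^i(Y_j)$ with $j+i\le t/h$ are thus within $\kappa$ of the true trajectory.

Up to a constant index $j_0$ we take $M=1$, using one layer per block. After that we take $M=\min(\lfloor c_0j\rfloor,\,t/h-j)$ with a small constant $c_0$. There are $O(\log t)$ blocks, so it remains to realize each with $O(\log t)$ layers.

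**Step 3: a Riccati guess.** Let $\bar Z$ solve
$$\dot{\bar Z}=S\bar Z+\bar ZS-2\bar ZS\bar Z,\qquad\bar Z(0)=Y_j .$$
By (6), (12) and Gronwall's inequality, $\bar Z(\tau)$ stays within $Ce^{CM-cjh}$ of $\mathsf A(jh+\tau)$ for $\tau\le Mh$, provided this bound is below $1$. For small $c_0$ and large $j_0$, the guess $Z_i^{(0)}=\bar Z(ih)$ therefore has error
$$e_0:=\max_{i\le M}\|Z_i^{(0)}-Z_i\|\le\tfrac12a^{-M}.$$

Put $F(\tau)=e^{\tau S}Y_j+e^{-\tau S}(I-Y_j)$. Differentiation shows that $\bar ZF=e^{\tau S}Y_j$ and $\dot F=S(2\bar Z-I)F$. Since $F(0)=I$, each $F(\tau)$ is invertible. So all the $Z_i^{(0)}$ are obtained from $Y_j$ in a single layer.

**Step 4: Newton iteration.** Set $Z_0^{(\nu+1)}=Y_j$ and
$$Z_{i+1}^{(\nu+1)}=\Phi(Z_i^{(\nu)})+\Phi'(Z_i^{(\nu)})\big(Z_i^{(\nu+1)}-Z_i^{(\nu)}\big),\qquad0\le i<M .$$
This is a linear system, block triangular with identity diagonal. It is one layer, of width $(M+1)p^2$ and degree $d+1$.

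Let $e_\nu=\max_i\|Z_i^{(\nu)}-Z_i\|$. The new errors $u_i=\|Z_i^{(\nu+1)}-Z_i\|$ satisfy $u_0=0$ and $u_{i+1}\le au_i+\frac a2e_\nu^2$. Hence $e_{\nu+1}\le a^Me_\nu^2$, and $e_\nu\le2^{-2^\nu}$. After $\lceil\log_2d\rceil$ layers, the error is at most $2^{-d}$. ∎

### C.3 A lower bound on sensitivity

For $1\le r\le\min(n,p-n)$, define the instability rate
$$\Delta_r(t)=\lambda_r(S_\perp(t))-\lambda_{n+1-r}(H(t)).$$

**Lemma C.4.** *On $\mathcal G$, if $t\ge t_0$ and $\Delta_r(t)\ge0$, then $s_{r^2}(J_t)\ge t^{-C}e^{t\Delta_r(t)/2}$.*

*Proof.* Put $\epsilon=t^{-2}$. Choose $s=C\log t\le t/2$ so that $\|I-G\|\le\epsilon^3$ on $[s,t]$. A variation $\xi$ of $U$ solves
$$\dot\xi=(2I-G)\xi S-H\xi-(\xi U^\top+U\xi^\top)US-(\xi SU^\top+US\xi^\top)U.\tag{13}$$

Use the coordinates $Z=\xi N$ and $\Xi_\pm=\xi U^\top\pm U\xi^\top$, and put $\tilde B=USN$. Up to errors $O(\epsilon^3)$, we have $G=I$, $U^\top U+NN^\top=I$ and $\dot N=-U^\top\tilde B$. Substituting these gives, up to Frobenius errors $O(\epsilon^3\|\xi\|_F)$,
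$$\dot Z=ZS_\perp-HZ-\Xi_+\tilde B,\qquad\dot\Xi_+=-2\{H,\Xi_+\},\qquad\dot\Xi_-=2(Z\tilde B^\top-\tilde BZ^\top).$$

Let $y=(Z,\Xi_+/\epsilon,\epsilon\,\Xi_-)$. The map $\xi\mapsto y$ is a bijection, and $\|\xi\|_F\le C|y|/\epsilon$. Thus
$$\dot y=(\mathcal M+\mathcal E)y,\qquad\|\mathcal E\|\le C\epsilon .$$
Here $\mathcal M$ is symmetric and block diagonal, with blocks $Z\mapsto ZS_\perp-HZ$, $-2\{H,\cdot\}$ and $0$. By (9) and (10), $\dot{\mathcal M}\preceq C\epsilon I$.

The first block of $\mathcal M(t)$ has at least $r^2$ eigenvalues that are $\ge\Delta_r(t)$. Take $\zeta(0)\neq0$ in the span of their eigenvectors, and solve the adjoint equation
$$\zeta'(\tau)=(\mathcal M+\mathcal E^\top)(t-\tau)\,\zeta(\tau).$$
Put $u=\zeta/|\zeta|$ and $\chi=\langle u,\mathcal Mu\rangle$. Then
$$\chi'=2|(\mathcal M-\chi)u|^2+2\langle(\mathcal M-\chi)u,\mathcal E^\top u\rangle-\langle u,\dot{\mathcal M}u\rangle\ge-C\epsilon .$$
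It follows that $(\log|\zeta|)'\ge\Delta_r(t)-C\epsilon t$, and so $|\zeta(t-s)|\ge ce^{t\Delta_r(t)/2}|\zeta(0)|$.

The map $y(s)\mapsto Z(t)$ therefore has $r^2$ singular values of at least $ce^{t\Delta_r(t)/2}$. The bijection $\xi(0)\mapsto y(s)$ has an inverse of norm at most $Ce^{Cs}/\epsilon\le t^C$. Finally, $Z(t)=G^{-1}U\,(J_t\xi(0))\,N$, and the outer factors are bounded. ∎

### C.4 From instability rates to the loss

Apply Lemma C.2 to the chain of Lemma C.3, with $k=r^2$, $\varrho=C\sqrt p$ and $\sigma^2=\rho/n$. By Markov's inequality, on $\mathcal G$ we have
$$\log s_{r^2}(J_t)\le C\log^3(tp/r),$$
except with probability $(r/(tp))^{r^2}$. Summed over $r\le p/2$ and over dyadic $t\ge t_0$, these probabilities total at most $C/p$. We discard all these exceptional events.

For $t\ge t_0$, the matrix $S_\perp$ is nonincreasing by (10). By (9), $H$ decreases by at most $Ce^{-ct}I$ after time $t$. The eigenvalues of $H$ and $S_\parallel$ differ by at most $Ce^{-ct}$. Lemma C.4 now gives, for dyadic $t\ge t_0$ and all $\tau\ge t$,
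$$\lambda_r(S_\perp(\tau))\le\lambda_r(S_\perp(t))\le\lambda_{n+1-r}(S_\parallel(\tau))+Ct^{-1}\log^3(tp/r).\tag{14}$$

Put
$$\mathcal X=\sum_{i\le n}\lambda_i-\operatorname{Tr}S_\parallel\ge0,\qquad b=\|B\|_F^2 .$$
Then $\widehat L-\widehat L_n^*\le\mathcal X/(2p)+Ce^{-ct}$. By (10), $\dot{\mathcal X}\le-b$ after time $t_0$.

**A smoothing inequality.** For every $\mu\in\mathbb R$ and $\delta>0$,
$$\mathcal X\le\frac b{2\delta}+\operatorname{Tr}(\mu+\delta-S_\parallel)_++\operatorname{Tr}(S_\perp-\mu+\delta)_+ .\tag{15}$$
To prove this, let $\varphi(x)=(x-\mu+\delta)^2/(4\delta)$ for $|x-\mu|\le\delta$, and $\varphi(x)=(x-\mu)_+$ elsewhere. Since $\varphi(x)\ge(x-\mu)_+$,
$$\mathcal X\le\operatorname{Tr}\varphi(S)-\operatorname{Tr}(S_\parallel-\mu).$$
In the frame $V$, the difference between $S$ and $\tilde S=S_\parallel\oplus S_\perp$ is off-diagonal and has squared Frobenius norm $2b$. The first-order term of $\operatorname{Tr}\varphi$ at $\tilde S$ therefore vanishes. The function $\varphi'$ is $\frac1{2\delta}$-Lipschitz, also on symmetric matrices in the Frobenius norm. Hence
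$$\operatorname{Tr}\varphi(S)\le\operatorname{Tr}\varphi(\tilde S)+\frac b{2\delta}.$$
Now use $\varphi(x)\le(x-\mu+\delta)_+$ and $\varphi(x)-(x-\mu)\le(\mu+\delta-x)_+$.

**Proof of (a).** Fix a dyadic $t\ge t_0$, and take
$$r=\lceil p/t^2\rceil,\qquad\mu=\lambda_r(S_\perp(t)),\qquad\delta=Ct^{-1}\log^3t .$$
Since $r\le\lceil\beta n\rceil$, Cauchy interlacing gives $\mu\ge\lambda_{n+r}\ge\beta$.

By (14), at every later time fewer than $r$ eigenvalues of $S_\perp$ exceed $\mu$, and fewer than $r$ eigenvalues of $S_\parallel$ lie below $\mu-\delta$. Any other eigenvalue contributes at most $2\delta$ to (15), and contributes only if it is within $\delta$ of $\mu$. By the Hoffman–Wielandt inequality, $\tilde S$ has at most $p\,\omega(2\delta)+2b/\delta^2$ such eigenvalues. Therefore
$$\mathcal X\le5b/\delta+2p\delta\,\omega(2\delta)+Cp/t^2 .$$
Together with $\dot{\mathcal X}\le-b$, this gives
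$$\mathcal X(2t)/p\le Ce^{-\delta t/5}+2\delta\,\omega(2\delta)+Ct^{-2}.$$
Monotonicity of $\widehat L$ extends the bound to all times, after enlarging $C$.

**Proof of (b).** Take $r=1$, $\mu=(\lambda_n+\lambda_{n+1})/2$ and $\delta=\gamma/8$. Let $t$ be dyadic with $\gamma t\ge C\log^3(pt)$. By (14), at all later times
$$\lambda_1(S_\perp)\le\lambda_n(S_\parallel)+\gamma/4 .$$
Interlacing gives $\lambda_1(S_\perp)\ge\lambda_{n+1}$ and $\lambda_n(S_\parallel)\le\lambda_n$. So each eigenvalue contributes at most $\gamma$ to (15).

We count the contributing eigenvalues. At most $j_*=128b/\gamma^2$ indices satisfy $|\lambda_i(\tilde S)-\lambda_i|\ge\gamma/8$. Hence at most $j_*$ eigenvalues of $\tilde S$ are within $3\gamma/8$ of $\mu$.

Suppose that $j\ge1$ eigenvalues of $S_\parallel$ lie below $\mu-3\gamma/8$. Then all eigenvalues of $S_\perp$ lie below $\mu$. So $\tilde S$ has at least $p-n+j$ eigenvalues below $\mu$, which forces $j\le j_*$. The eigenvalues of $S_\perp$ above $\mu+3\gamma/8$ are counted symmetrically.

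Thus $\mathcal X\le Cb/\gamma$, and $\mathcal X(2t)\le Cpe^{-c\gamma t}$. Monotonicity again gives all times. ∎

**Remark C.5 (Sharpness).** Let $S=I+\gamma P_*$, where $P_*$ is an orthogonal projection of rank $n$. Then $\|B\|\le\gamma$, so $|\dot{\mathcal X}|\le C\gamma^2p$. Moreover $0\le\mathcal X(0)\le\gamma n$ and $\mathbb E\mathcal X(0)=\gamma n(1-n/p)$. Given $t$, take $\gamma=c'/t$ with $c'$ small. For large $p$, with probability bounded away from zero,
$$\widehat L(t)-\widehat L_n^*\ge\mathcal X(t)/(2p)\ge c/t .$$

## D Proof of the escape theorem (Theorem 4.1)

In this appendix $C$ depends only on $\Lambda$. We may assume $\varepsilon\le1$, and it is enough to obtain the bound $C\varepsilon$. Put $K=64\Lambda/\varepsilon^2$. We will choose $\eta\le\varepsilon$ small and then $j_0$ large, both depending only on $\varepsilon$ and $\Lambda$.

**Proof plan.** We find a quiet time window, group the quiet trajectories into tubes, and bound the volume occupied by each unstable tube.

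### D.1 Quiet windows

For a tame trajectory, set
$$a_j=\frac1D\int_{K^j}^{K^{j+1}}\big(p\|\dot x\|_F^2+\|\dot{\mathcal B}\|_1+\|\mathcal W\|_F^2+\|\dot{\mathcal O}\|_F^2\big)\,dt .$$
Call window $j$ *quiet* if $a_j\le\eta/\log K^{j+1}$. We have $\sum_ja_j\le C$, while the harmonic series diverges. So some window $j\in[j_0,j_1]$ is quiet, where $j_1$ depends only on $\varepsilon$ and $\Lambda$.

Write $s=K^j\ge1/\varepsilon$ and $T=Ks$. Suppose that window $j$ is quiet and that $\mathcal B(s)$ has fewer than $\varepsilon D$ eigenvalues below $-\varepsilon$. Then $\operatorname{Tr}\mathcal B(t)_-\le C\varepsilon D$ on $[s,2s]$. The average of $\|\mathcal W\|_1\le\sqrt D\|\mathcal W\|_F$ over this interval is at most $\varepsilon D$. So the conclusion of the theorem holds.

Call a tame trajectory *$j$-bad* if window $j$ is quiet and $\mathcal B(s)$ has at least $\varepsilon D$ eigenvalues below $-\varepsilon$. It remains to prove that, for $j\in[j_0,j_1]$ and large $p$,
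$$\mathbb P(j\text{-bad})\le e^{-\varepsilon^2TD/64}.\tag{16}$$
For large $j_0$, these bounds sum to at most $e^{-D}$. Fix $j$ and put $\gamma^2=\varepsilon/(4T)$. Let $\kappa$ be the absolute constant of Lemma D.2 below.

### D.2 Few tubes

**Lemma D.1.** *For $p\ge\log T$, the $j$-bad trajectories can be split into at most $\exp(C\sqrt\eta\,TD/\varepsilon)$ classes, within each of which*
$$\sup_{[s,T]}\|x-x'\|\le d:=\kappa\gamma/\Lambda .$$

*Proof.* Cut $[s,T]$ into at most $2T/\tau$ intervals of length at most $\tau=\eta^{-1/2}\log T$. The operator-norm ball of radius $\Lambda$ in $\mathbb W$ is covered by $(C/d)^D\le T^D$ sets of diameter $d/2$. Specifying one such set at each left endpoint gives at most $\exp(2\sqrt\eta\,TD)$ choices.

It remains to cover the increments $h(t)=x(t)-x(t^-)$, where $t^-$ is the preceding left endpoint. They satisfy $\int\|\dot h\|_F^2\le\varrho^2:=\eta D/(p\log T)$.

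Let $\Gamma$ be standard Brownian motion in $\mathbb W$, restarted from zero at each left endpoint. A net of the unit sphere of $\mathbb R^p$ and the reflection principle give
$$\mathbb P(\sup\|\Gamma\|\le r)\ge\tfrac12\qquad\text{for }r^2=C\tau p .$$
Suppose that increments $h_1,\dots,h_M$ are at mutual distances greater than $d/4$ in the norm $\sup_t\|\cdot\|$. The balls of radius $r$ centered at $8rh_i/d$ are then disjoint. By the Cameron–Martin formula and symmetry, each has $\Gamma$-probability at least $\frac12\exp(-32r^2\varrho^2/d^2)$. Hence
$$M\le2\exp(32r^2\varrho^2/d^2)\le\exp(C\sqrt\eta\,TD/\varepsilon).$$
A maximal such family gives a cover of the increments by sets of diameter $d/2$. ∎

### D.3 Determining measurements

**Lemma D.2.** *There is an absolute constant $\kappa>0$ with the following property. Take $\mathcal B,\mathcal W,\mathcal O$ from a $j$-bad trajectory, and put $\mathcal V=\mathcal W+\mathcal O^\top\dot{\mathcal O}$. There is a linear map $\mathcal P$ from $H^1([s,T];\mathbb R^D)$ to a Euclidean space of dimension at most $(1-\varepsilon/2)D$, with $|\mathcal Py|\le T\sup|y|$, such that*
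$$|\dot y+(\mathcal B+\mathcal V)y|\le\kappa\gamma|y|\ \text{ on }[s,T]\quad\Longrightarrow\quad|y(s)|\le C\big(|\mathcal Py|+e^{-\varepsilon T/8}|y(T)|\big).$$

*Proof.* **Step 1: an exponential weight.** For $\mu\in[\varepsilon/2,3\varepsilon/4]$, let $\mu(t)=\mu-\gamma^2(t-s)\ge\varepsilon/4$. Put
$$w=e^{-\int_s^t\mu(u)du}\,y,\qquad Y=\mathcal B+\mu(t),\qquad M=(Y^2+\gamma^2)^{1/2},\qquad v=\dot w+Yw .$$
Define a Hilbert norm on $H^1$ by
$$\|w\|_*^2=|w(T)|^2+\int_s^T\big(|M^{1/2}w|^2+|M^{-1/2}v|^2\big)dt .$$
Integrating $\frac d{dt}|w|^2=2\langle w,v-Yw\rangle$ backward from $T$ gives, for every $w\in H^1$,
$$\sup|w|^2\le3\|w\|_*^2.\tag{17}$$

**Step 2: a multiplier.** With $\mathsf R_u=(Y-iu)^{-1}$, let
$$\chi=\arctan(Y/\gamma)=\operatorname{Re}\int_\gamma^\infty\mathsf R_u\,du .$$
Since $\dot Y=\dot{\mathcal B}-\gamma^2$, Cauchy–Schwarz gives
$$\dot\chi=-\gamma^3M^{-2}-\operatorname{Re}\int_\gamma^\infty\mathsf R_u\dot{\mathcal B}\mathsf R_u\,du\ \preceq\ -\gamma^3M^{-2}+\mathcal K_1,\qquad\mathcal K_1=\operatorname{Re}\int_\gamma^\infty\mathsf R_u^*|\dot{\mathcal B}|\mathsf R_u\,du .$$
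Here $\mathcal K_1\succeq0$ and $\operatorname{Tr}\mathcal K_1\le\frac\pi2\operatorname{Tr}(|\dot{\mathcal B}|M^{-1})$.

We also have $2Y\chi+\gamma^3M^{-2}\succeq M$. Indeed, at an eigenvalue $\gamma\tan\vartheta$ of $Y$, this reads $2\vartheta\sin\vartheta+\cos^3\vartheta\ge1$, which follows from $|\vartheta|\ge|\sin\vartheta|$. Hence
$$\frac d{dt}\langle w,\chi w\rangle\le-|M^{1/2}w|^2+\pi|M^{1/2}w|\,|M^{-1/2}v|+\langle w,\mathcal K_1w\rangle .\tag{18}$$

Let $\Pi_+$ be the positive spectral projection of $Y(s)$. Its rank is at most $(1-\varepsilon)D$, and $\chi(s)\preceq\frac\pi2\Pi_+$. The hypothesis on $y$ gives
$$|M^{-1/2}v|^2\le2\langle w,\mathcal V^\top M^{-1}\mathcal Vw\rangle+2\kappa^2|M^{1/2}w|^2 .$$
Integrate (18) and use Young's inequality. For a small absolute $\kappa$, the last term above is absorbed. With $\mathcal K=\mathcal K_1+\mathcal V^\top M^{-1}\mathcal V$ and an absolute constant $C_0$, we obtain
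$$\|w\|_*^2\le C_0\Big(|\Pi_+w(s)|^2+|w(T)|^2+\int_s^T\langle w,\mathcal Kw\rangle\,dt\Big).\tag{19}$$

**Step 3: average over the level.** At each $t$, the average of $M^{-1}$ over $\mu\in[\varepsilon/2,3\varepsilon/4]$ is at most $C\varepsilon^{-1}\log T\cdot I$. The window is quiet, so we can fix $\mu$ with
$$\int_s^T\operatorname{Tr}\mathcal K\,dt\le C\eta D/\varepsilon .$$

By (17), the form $\int\langle w,\mathcal Kw\rangle$ is represented in $(H^1,\|\cdot\|_*)$ by a positive operator $\mathfrak K$ of trace at most $3\int\operatorname{Tr}\mathcal K$. Let $\Pi_*$ be its spectral projection for eigenvalues above $1/(2C_0)$. The rank of $\Pi_*$ is at most $C\eta D/\varepsilon$, which is at most $\varepsilon D/2$ for small $\eta$.

Set $\mathcal Py=(\Pi_+w(s),\,\mathfrak K^{1/2}\Pi_*w)$. Then (19) yields
$$\|w\|_*^2\le2C_0\big(|\mathcal Py|^2+|w(T)|^2\big).$$
Now use (17) and $|w(T)|\le e^{-\varepsilon T/8}|y(T)|$. Finally, $\|\mathcal K\|\le C/\gamma$, so $|\mathcal Py|^2\le(1+CT/\gamma)\sup|y|^2\le T^2\sup|y|^2$ for large $j_0$. ∎

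### D.4 The volume bound

Fix a class from Lemma D.1. Take $\mathcal O$ and $\mathcal P$ from one of its members. For any two members $x,x'$, condition (3) shows that $y=\mathcal O^\top(x-x')$ satisfies the hypothesis of Lemma D.2.

Put $r=e^{-\varepsilon T/8}$. The vectors $\mathcal P(\mathcal O^\top x)$ lie in a ball of radius $\Lambda T\sqrt p$. This ball is covered by $(3\Lambda T/r)^{(1-\varepsilon/2)D}$ balls of radius $r\sqrt p$. By Lemma D.2, the points $x(s)$ of the class lie in that many Frobenius balls of radius $Cr\sqrt p$.

Each of these balls has volume at most $(Cr\sqrt{p/D})^D$. By Liouville's formula and (3), the flow contracts volume along tame trajectories by a factor of at most $e^{\Lambda sD}$ up to time $s$. The bound on the initial density and $p^2\le\Lambda D$ show that each ball carries probability at most $(Cre^{\Lambda s})^D$.

Multiplying by the numbers of balls and classes gives
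$$\frac{\log\mathbb P(j\text{-bad})}{TD}\le\frac{C\sqrt\eta}\varepsilon+\frac{C\log T}T+\frac\Lambda K-\frac{\varepsilon^2}{16}.$$
Our choices of $\eta$, $j_0$ and $K$ make each positive term at most $\varepsilon^2/64$. This proves (16) and the theorem. ∎

## E Proofs for the joint limit (Section 5)

Assume $\operatorname{spec}S\subset\{0\}\cup[\beta,1/\beta]$, and let $\Pi$ be the projection onto $\ker S$. For Gaussian data with $\phi\ne1$, this assumption holds with probability tending to one for a suitable $\beta$.

### E.1 Tameness

**Lemma E.1.** *If $cI\preceq G(0)\preceq CI$, then the trajectory is tame, with a constant $\Lambda$ independent of $p$.*

*Proof.* Consider matrix paths with uniformly bounded operator norm. Write $Y\in\mathcal N_2$ if $\int_0^\infty\|Y\|_F^2\le Cp$, and $Y\in\mathcal N_1$ if $\int_0^\infty\|Y\|_1\le Cp$. Both classes are stable under multiplication by bounded paths, and $\mathcal N_2\mathcal N_2\subset\mathcal N_1\subset\mathcal N_2$.

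Each $g_i$ is monotone and bounded. Summing (8) in absolute value therefore gives
$$\int_0^\infty\operatorname{Tr}(|R|S_\parallel)\,dt\le Cp.\tag{20}$$
So $RQ^\top S^{1/2}\in\mathcal N_2$. It follows that $RB,RS_\parallel\in\mathcal N_2$ and $RS_\parallel R\in\mathcal N_1$. By (10),
$$-\operatorname{Tr}\dot S_\perp\ge\|B\|_F^2-\|RB\|_F^2 ,$$
so $B\in\mathcal N_2$. Hence $\dot S_\parallel,\dot S_\perp\in\mathcal N_1$ and $\dot V,\dot R\in\mathcal N_2$. Since $\dot U\in\mathcal N_2$ and $O=UQ(I-R)^{-1/2}$, also $\dot O\in\mathcal N_2$.

It remains to replace $R$ by a path of bounded variation. The spectral gap gives $\|[P,\Pi]\|_F\le\|[P,S]\|_F/\beta$. So $Y=N^\top\Pi Q\in\mathcal N_2$. Put $\pi=Q^\top\Pi Q$. Using $S\Pi=0$, we find
$$\dot\pi=(I+R)BY+Y^\top B^\top(I+R)\in\mathcal N_1,\qquad S_\parallel\pi=-BY\in\mathcal N_1,$$
$$R(I-\pi)=RQ^\top(I-\Pi)Q\in\mathcal N_2 .$$
Let $\tilde R=\pi R\pi$. Then $R-\tilde R\in\mathcal N_2$. By (10),
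$$\dot R=\{R^2-2R,S_\parallel\}+2RS_\parallel R ,$$
so $\pi\dot R\pi\in\mathcal N_1$, and $\tilde R$ has derivative in $\mathcal N_1$. The same holds for $(I-\tilde R)^{1/2}$, because $I-\tilde R\succeq cI$.

Put $\mathcal O\xi=O\xi V^\top$. By orthogonal equivariance, $\mathcal O^\top\nabla^2f\,\mathcal O$ is the Hessian for the weights $((I-R)^{1/2},0)$ and the covariance $V^\top SV$. Let $\mathcal B$ be the Hessian for the weights $((I-\tilde R)^{1/2},0)$ and the covariance $S_\parallel\oplus S_\perp$. Then (11) gives (4). ∎

### E.2 Proof of Theorem 5.1

Apply Theorem 4.1 with a parameter $\epsilon\le\varepsilon$, to be chosen. By (20) and $B\in\mathcal N_2$, there is a time $t\in[1/\epsilon,2T_*]$ at which
$$p^{-1}\operatorname{Tr}(\nabla^2f)_-+\operatorname{Tr}(|R|S_\parallel)+\|B\|_F^2\le C\epsilon p .$$
Let $k=k(t)$. Let $R_1$ and $S_1$ be the compressions of $R$ and $S_\parallel$ to the $k$-dimensional spectral subspace on which $I+R\succ\delta I$.

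On the complementary subspace $|R|\succeq\frac12I$, so $S_\parallel$ has trace at most $C\epsilon p$ there. Consequently $S$ is orthogonally equivalent to a matrix within trace distance $C\sqrt\epsilon\,p$ of $S_1\oplus0\oplus S_\perp$.

By (13), on variations $\xi=OZN^\top$ the Hessian form is
$$\langle Z,(I-R)^{1/2}S_\parallel(I-R)^{1/2}Z\rangle-\langle Z,(I+R)ZS_\perp\rangle .$$
Restrict the range of $Z$ to the chosen subspace, and substitute $Z=(I+R_1)^{-1/2}Z'$. This multiplies the trace of the negative part by at most $1/\delta$. The form becomes
$$\langle Z',FS_1FZ'-Z'S_\perp\rangle,\qquad F=(I-R_1)^{1/2}(I+R_1)^{-1/2}.$$
Since $|F-I|\preceq C_\delta|R_1|$, we have $\|FS_1F-S_1\|_1\le C_\delta\sqrt\epsilon\,p$. Therefore
$$\sum_{i,j}\big(\lambda_j(S_\perp)-\lambda_i(S_1)\big)_+\le C_\delta\sqrt\epsilon\,p^2 .$$

For $i\le\min(k,p-n)$, put $d_i=(\lambda_i(S_\perp)-\lambda_{k+1-i}(S_1))_+\le C$. At least $i^2$ terms of the last sum are $\ge d_i$. Hence $\sum_id_i\le C_\delta\epsilon^{1/4}p$.

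The $k$ largest eigenvalues of $S_1\oplus0\oplus S_\perp$ sum to $\operatorname{Tr}S_1+\sum_id_i$. Thus
$$2f\le\operatorname{Tr}S-\operatorname{Tr}S_1+C\epsilon p\le\sum_{i>k}\lambda_i+C_\delta\epsilon^{1/4}p .$$
Choosing $\epsilon$ small completes the proof. ∎

### E.3 Fixed-time limits

Fix $t$. Iterating Lemma B.1 approximates $A(t)$ in operator norm, to any accuracy and uniformly in $p$, by a fixed polynomial in $A(0)$ and $S$. For Gaussian data these two matrices are independent and orthogonally invariant, and their spectra converge. They are therefore asymptotically free, so normalized traces of polynomials in them converge in probability (Collins and Śniady, 2006).

This gives the deterministic limits $\widehat{\mathcal L}(t)$, $\mathcal L(t)$ and $\mathfrak g_t$ for every $\phi$. The losses are uniformly Lipschitz in $t$, so their convergence is uniform on compact intervals. By (8), the quantiles of $\mathfrak g_t$ are monotone in $t$, so $\mathfrak g_\infty$ exists.

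### E.4 Eigenvalues above 2 freeze

**Lemma E.2.** *For all $\delta>0$ and $t\ge0$,*
$$\sum_{i:\,g_i(t)\ge2+2\delta}\min\Big\{1,\frac{g_i(t)-g_i(\infty)}\delta\Big\}\le\frac{6n\|G(0)\|^4}{\beta^2\delta^4}\,e^{-2\beta\delta t}.$$

*Proof.* Let $\varphi(g)=(g-2-\delta)_+^2$. In an eigenbasis of $G$, (7) gives
$$\frac d{dt}\operatorname{Tr}\varphi(G)H=2\operatorname{Tr}\varphi(G)(2I-G)US^2U^\top-2\operatorname{Tr}\varphi(G)H^2+2\sum_{i,j}\frac{\varphi(g_i)-\varphi(g_j)}{g_i-g_j}(2-g_i-g_j)H_{ij}^2 ,$$
where the quotient means $\varphi'(g_i)$ if $g_i=g_j$. The quotient is nonnegative, and it vanishes unless $g_i+g_j>2$. So the last two terms are nonpositive.

Since $US^2U^\top\succeq\beta H$, the first term is at most $-2\beta\delta\operatorname{Tr}\varphi(G)H$. Hence
$$\operatorname{Tr}\varphi(G)H\le n\beta^{-1}\|G(0)\|^3e^{-2\beta\delta t}.$$
By (8),
$$-\frac d{dt}\sum_i(g_i-2-\delta)_+^3\le12\|G(0)\|\operatorname{Tr}\varphi(G)H .$$
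Integrate from $t$ to $\infty$, and use $x^3-(x-u)_+^3\ge\delta^2\min(u,\delta)$ for $x\ge\delta$ and $u\ge0$. ∎

### E.5 Proof of Theorem 5.2

**Part 1.** The count $k(t)$ is nondecreasing and $\widehat L$ is nonincreasing. Theorem 5.1 therefore gives $\widehat L(T)\le\widehat L^*_{k(1/\varepsilon)}+\varepsilon$. Let $p\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. We obtain $\widehat{\mathcal L}(\infty)\le\ell(\theta)$.

For the reverse inequality, let $k'(t)=\#\{i:|g_i(t)-1|\le\delta\}$, which is also nondecreasing. We have
$$2f\ge\operatorname{Tr}S-\operatorname{Tr}S_\parallel\ge\sum_{i>k'}\lambda_i-\delta^{-1}\operatorname{Tr}(|R|S_\parallel).$$
Averaging over $[T,2T]$ and using (20) gives $\widehat L(T)\ge\widehat L^*_{k'(2T)}-C/(\delta T)$. Let $p\to\infty$, then $T\to\infty$, then $\delta\to0$. We obtain
$$\widehat{\mathcal L}(\infty)\ge\ell(\mathfrak g_\infty(\{1\}))\ge\ell(\theta).$$
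So all three quantities are equal. If $\psi>\phi$, then $\ell$ is strictly decreasing on $[0,1/\psi]$, which forces $\mathfrak g_\infty(\{1\})=\theta$.

**Part 2.** Convergence is uniform on $[0,T]$, so consider $t\ge T$. If exactly $k$ of the $g_i$ are below $2$, then $(I-A)^2$ dominates a projection of rank $p-k$. Hence $\widehat L\ge\widehat L_k^*$. By Lemma E.2, at all times $t\ge T$,
$$k\le\#\{i:g_i(T)\le2+2\delta\}+C_\delta\,p\,e^{-2\beta\delta T}.$$
Let $p\to\infty$, then $T\to\infty$, then $\delta\to0$. Up to vanishing errors, $\widehat L(t)$ lies between $\ell(\theta+\alpha)$ and $\ell(\theta)$ for all $t\ge T$, while $\widehat{\mathcal L}(t)$ is close to $\ell(\theta)$. This proves the first bound.

For the population loss, Lemma E.2 gives
$$0\le L(T)-L(t)\le\frac1{2p}\sum_{i:\,g_i(T)\le2+2\delta}(1-g_i(T))^2+C_\delta e^{-2\beta\delta T}.$$
Under the same limits, the right side is at most $\frac12\int_{[0,2]}(1-g)^2\,d\mathfrak g_\infty(g)$. By part 1, this equals $\alpha/2$ when $\psi>\phi$.

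**Part 3.** Let $G_\circ=U\Pi U^\top$. By (1), $\dot G_\circ=-\{H,G_\circ\}$, so $\|G_\circ\|$ is nonincreasing. If $\phi<1$, then $G_\circ=0$. If $\phi>1$, the Gaussian singular value bound shows that $\|G_\circ(0)\|$ is asymptotically at most the left side of (5).

In both cases there is a constant $b\in[1,2)$ with $\|G_\circ(t)\|\le b$ for all $t$, with probability tending to one. Since $H\succeq\beta(G-G_\circ)$, equation (8) gives
$$\dot g_i\le-4\beta(g_i-1)(g_i-b)\qquad\text{whenever }g_i\ge b .$$
So $\mathfrak g_\infty$ is supported in $[0,b]$. Thus $\theta=1/\psi$ and $\alpha=0$.

**Part 4.** Here constants depend only on $\phi$ and $\psi$. The hypothesis makes $(p-m)/n$ converge to a limit greater than $1$. So $c\rho I\preceq G_\circ(0)\preceq G(0)\preceq C\rho I$ with probability tending to one. The equations for $G_\circ$ and $G$ give
$$\frac d{dt}\log\frac{(\det G_\circ)^2}{\det G}=-4\operatorname{Tr}G^{-1}H\ge-Cn .$$
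Since $G_\circ\preceq G$, it follows that $\log\det G(1)\ge n(\log\rho-C)$.

For large $\rho$, every $g_i(1)$ is at most $C\rho$. Hence at most $Cn/\log\rho$ of them lie below $2+2\sqrt\rho$. Apply Lemma E.2 with $t=1$ and $\delta=\sqrt\rho$. It shows that at most $Cn\rho^2e^{-2\beta\sqrt\rho}$ of the others ever fall below $2+\sqrt\rho$. Therefore
$$\theta+\alpha=\mathfrak g_\infty([0,2])\le C/\log\rho .\qquad∎$$
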